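# Generic uniqueness of block-Hankel cumulant decompositions up to the parameter count and application in blind MIMO system identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fourth-order output cumulants of a finite impulse response system with $R$ independent i.i.d. inputs, $M$ outputs and $L+1$ taps form a tensor with block-Hankel factors. The uniqueness condition of Van Eeghem, Sørensen and De Lathauwer for this tensor requires $R<4M^2$. For complex channels with $M\ge2$ and $L\ge1$, we show that the decomposition is generically unique whenever there are fewer unknowns than independent cumulants. This allows $R$ of order $M^3L^2$. The condition is also necessary, except possibly for $(M,L,R)=(2,1,13)$ and $(2,2,31)$. For real channels with $M\ge3$ and $L\ge1$, the analogous condition is necessary and sufficient. The results concern exact cumulants and generic channels, and do not provide an algorithm.**

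***Index Terms*—tensors, blind system identification, block-Hankel structure, generic uniqueness, higher-order statistics, secant varieties, underdetermined system.**

## I. Introduction

Tensor decompositions owe their role in blind signal processing to their uniqueness, which can persist when sources far outnumber sensors. In blind system identification (BSI) of a multiple-input-multiple-output (MIMO) finite impulse response (FIR) system, the fourth-order output cumulants admit a polyadic decomposition with block-Hankel factors [2]. The number of inputs that these cumulants can identify is the number of terms for which this decomposition remains unique.

Generic uniqueness bounds were given by Tong [3] and by Yu and Petropulu [4]. Van Eeghem, Sørensen and De Lathauwer [1, Proposition III.2] relaxed them considerably. Their condition requires a matrix of size $2M^2(2L+1)\times R(L+1)$ to have full column rank. It therefore implies $R<4M^2$, however long the channel is. Later work treats convolutive extensions of tensor decompositions [5] and coupled or incomplete cumulant tensors [6]. To our knowledge, the largest identifiable $R$ has not been determined.

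Our first contribution concerns complex channels with $M\ge2$ and $L\ge1$. We prove generic uniqueness under the condition

$$R\,\big(2M(L+1)-1\big)<(ML+1)^3+(ML+2)^3+\cdots+(ML+M)^3. \tag{1}$$

We also prove that (1) is necessary, apart from two triples $(M,L,R)$ that we leave undecided. For $M=L=5$, for instance, the bound rises from $87$ to $1874$, and generic uniqueness fails at $1875$. Our second contribution is the exact bound for real channels with $M\ge3$. The condition in [1] remains useful in its own range, since it certifies a given channel and leads to algorithms.

Parameter counts such as (1) have been used as upper bounds for mixed autocorrelations [7]. Showing that a count is attained is a problem about secant varieties. For unstructured symmetric tensors it was solved in [8], [9]. The general criterion in [10] needs an irreducible group representation, which the shift structure does not supply. The criterion in [11] needs room for one extra term and thus cannot give the exact bound in general.

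Our main observation is that strongly decaying impulse responses turn the cumulants into a space of monomials, and that this space splits into layers covered by a theorem of Abo [12]. The other tools are adapted from the literature: reduction to monomials (compare [15]), weak defectivity [13], the differential Horace method [8], and Mella's use of hyperplane specializations to produce nodes [14]. We prove the versions that we need.

After the preliminaries below, Section II describes the cumulant model. Section III treats complex channels and Section IV real channels.

### A. Notation

Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal A$, and $(\cdot)^*$ denotes conjugation. We set

$$n=M(L+1),\qquad c=ML,\qquad T_j=j(j+1)/2 .$$

A property holds for *general* points if it holds on a nonempty Zariski open set.

### B. Forms with prescribed singular points

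Let $U$ be a space of forms of a fixed positive bidegree in $(\mathbf x,\mathbf y)\in\mathbb C^a\times\mathbb C^b$, and let $d=a+b-1$. In an affine chart of $\mathbb P^{a-1}\times\mathbb P^{b-1}$, a form is a polynomial in $d-1$ variables. It is *singular* at a point if its value and gradient vanish there, which amounts to $d$ linear conditions. The singular point is a *node* if the Hessian is invertible. These notions do not depend on the chart.

A configuration $z=(z_1,\dots,z_R)$ is *regular* for $U$ if its $Rd$ conditions are independent on $U$. Let $K(z)$ be the space of forms satisfying them. A regular configuration is *nodal* if some $F\in K(z)$ has a node at $z_1$. We call $U$ *$R$-regular* or *$R$-nodal* if such a configuration exists. Both properties pass to smaller $R$.

Where the conditions are independent, their solution spaces form a vector bundle. Both properties are therefore Zariski open, in the points as well as in the coefficients of a basis of $U$. The same holds for the other systems of conditions used below. By symmetry, if $U$ is $R$-nodal and $z$ is general, then a general $F\in K(z)$ has a node at every $z_r$.

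For $d\ge2$, put

$$a=\lfloor d/2\rfloor+1,\qquad b=\lceil d/2\rceil . \tag{2}$$

Let $V_d$ be the space of all forms of bidegree $(1,2)$ on $\mathbb C^a\times\mathbb C^b$. Its dimension is $v_d=aT_b$. Define $\kappa_d=\lfloor v_d/d\rfloor$ for $d\ne8$, and $\kappa_8=5$.

**Theorem I.1** (Abo [12]). *If $a\in\{b,b+1\}$, all secant varieties of $\mathbb P^{a-1}\times\mathbb P^{b-1}$ embedded in bidegree $(1,2)$ have the expected dimension, except the sixth secant variety of $\mathbb P^4\times\mathbb P^3$. By Terracini's lemma, $V_d$ is thus $\kappa_d$-regular.*

We also need an elementary fact.

**Lemma I.2.** *Let $U$ be a finite-dimensional space of polynomials on an affine space. Vanishing at $u\le\dim U$ general points imposes independent conditions on $U$. If $u<\dim U$, a given nonzero polynomial function $\chi:U\to\mathbb C$ does not vanish identically on the solution space.*

*Proof.* Add one point at a time. The first claim is immediate. If $\dim U\ge2$, each hyperplane $\{F:F(q)=0\}$ contains a nonzero polynomial, so it arises only from points $q$ in a proper closed set. Since $\chi$ vanishes identically on only finitely many hyperplanes, a general $q$ avoids them. □

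## II. Blind System Identification

We observe $M$ outputs

$$Y_m(\tau)=\sum_{r=1}^R\sum_{l=0}^L h_{mr}(l)\,S_r(\tau-l),$$

possibly with additive Gaussian noise independent of the inputs. The inputs are mutually independent zero-mean i.i.d. sequences with nonzero real fourth-order cumulants $\gamma_r$. Let $\mathbf p_r\in\mathbb C^n$ collect the coefficients $h_{mr}(l)$, and let $\mathbf P=[\mathbf p_1,\dots,\mathbf p_R]$.

The cumulants $\mathrm{Cum}[Y^*_{m_1}(\tau),Y_{m_2}(\tau+l_1),Y^*_{m_3}(\tau+l_2),Y_{m_4}(\tau+l_3)]$ with $|l_i|\le L$ form the tensor

$$\mathcal T=\sum_{r=1}^R\gamma_r\,\Phi(\mathbf p_r,\mathbf p_r^*), \tag{3}$$

where

$$\Phi(\mathbf x,\mathbf y)_{m_1m_2m_3m_4}(l_1,l_2,l_3)=\sum_l y_{m_1,l}\,x_{m_2,l+l_1}\,y_{m_3,l+l_2}\,x_{m_4,l+l_3}.$$

Variables whose delay lies outside $\{0,\dots,L\}$ are zero. Up to reshaping, (3) is the Hankel-structured decomposition [1, Eq. (2)].

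Call two monomials of bidegree $(2,2)$ equivalent if they differ by a common shift of their four delays. Every nonzero entry of $\Phi$ is the sum of one equivalence class, and every class occurs. The class sums form a basis of a space $W$, and we identify $\Phi(\mathbf x,\mathbf y)$ with evaluation at $(\mathbf x,\mathbf y)$ on $W$. Each class contains exactly one monomial with smallest delay $0$. Hence

$$N:=\dim W=T_n^2-T_c^2=(c+1)^3+\cdots+n^3 .$$

At $\mathbf y=\mathbf x^*$, conjugation permutes the class sums. The tensors (3) thus lie in a real vector space of dimension $N$. Each term has $2n-1$ real parameters after scaling, and (1) reads $R(2n-1)<N$.

## III. Identifiability Condition for BSI

We call (3) *unique* if every decomposition of $\mathcal T$ of this form with at most $R$ terms arises from it by permuting the terms and rescaling the $\mathbf p_r$, with the $\gamma_r$ adjusted accordingly. It is *generically unique* if this holds for Lebesgue almost all $(\mathbf P,\boldsymbol\gamma)\in\mathbb C^{n\times R}\times\mathbb R^R$.

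**Theorem III.1.** *Let $M\ge2$ and $L\ge1$.*

*(a) If $R(2n-1)<N$, then (3) is generically unique.*

*(b) If $R(2n-1)>N$, then (3) is nonunique for almost all $(\mathbf P,\boldsymbol\gamma)$.*

*(c) If $R(2n-1)=N$ and $(M,L)\notin\{(2,1),(2,2)\}$, then (3) is nonunique on a nonempty open set of parameters.*

Section III-A reduces uniqueness to an interpolation problem without shifts. Sections III-B and III-C solve that problem by induction, and Section III-D completes the proof.

### A. Reduction to an interpolation problem

In this subsection, $d=2n-1$. Write $\phi(z)$ for $\Phi$ in the chart $x_{1,0}=y_{1,0}=1$, and let

$$\Psi(\boldsymbol\gamma,z)=\sum_{r=1}^R\gamma_r\phi(z_r),\qquad(\boldsymbol\gamma,z)\in\mathbb C^{Rd}.$$

Almost every channel can be scaled into this chart. The scaling map is a submersion, so preimages of null sets are null. The *physical* parameters are those with $\boldsymbol\gamma$ real and $\mathbf y_r=\mathbf x_r^*$. After a linear change of coordinates they form $\mathbb R^{Rd}\subset\mathbb C^{Rd}$. A proper algebraic subset therefore meets them in a null set.

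The first lemma is a version of the weak defectivity criterion of [13].

**Lemma III.2.** *If $W$ is $R$-nodal, then (3) is generically unique.*

*Proof.* Let $\Omega\subset\mathbb C^{Rd}$ be the dense Zariski open set on which

- all $\gamma_r$ are nonzero, and $x_{1,L}y_{1,L}\neq0$ at every $z_r$;
- $z$ is regular, and some $F\in K(z)$ has a node at every $z_r$.

The range of the differential of $\Psi$ is spanned by the $\phi(z_r)$ and their partial derivatives. On $\Omega$ it has dimension $Rd$ and annihilator $K(z)$. Thus the closure $\Sigma$ of the image of $\Psi$ has dimension $Rd$.

We first exclude special decompositions. Absorb the weights into the vectors. A term is then a polynomial function of $\mathbf x\mathbf y^T$, and these matrices form an irreducible variety of dimension $d$. The $R$-tuples of such matrices that do not come from $\Omega$ lie in a closed set of dimension less than $Rd$. This includes the tuples with a zero term. Their sums lie in a proper closed subset of $\Sigma$. For general $(\boldsymbol\gamma,z)$, the tensor $\Psi(\boldsymbol\gamma,z)$ is therefore a smooth point of $\Sigma$, and each of its decompositions with at most $R$ terms is given by some $(\boldsymbol\gamma',z')\in\Omega$.

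Near both parameter points, $\Psi$ is a local biholomorphism onto $\Sigma$. So $(\boldsymbol\gamma',z')$ extends to a holomorphic function of $(\boldsymbol\gamma,z)$ with $\Psi(\boldsymbol\gamma',z')=\Psi(\boldsymbol\gamma,z)$. Comparing tangent spaces gives $K(z')=K(z)$. Some member of this space has nodes at all $z'_j$, and nodes are isolated singular points. Hence $z'$ does not move when only $\boldsymbol\gamma$ varies.

It follows that $A=\mathrm{span}\{\phi(z_r)\}$ is contained in $\mathrm{span}\{\phi(z_j')\}$. Both have dimension $R$, so they are equal. For each $j$ we can thus write

$$\phi(z'_j(z))=\sum_r\mu_r(z)\,\phi(z_r)$$

with holomorphic $\mu_r$. Differentiation with respect to $z_r$ shows that

$$\mu_r\cdot\mathrm{range}\,D\phi(z_r)\subseteq A+\mathrm{range}\,D\phi(z'_j).$$

The right side has dimension at most $R+d-1$. By regularity, two nonzero $\mu_r$ would force dimension at least $R+2(d-1)$. Hence $\phi(z_j')$ is a nonzero multiple of a single $\phi(z_r)$.

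A monomial containing both delays $0$ and $L$ is alone in its class. So $W$ contains all $x_{1,0}x_{1,L}y_{1,0}y_{m,l}$ and all $y_{1,0}y_{1,L}x_{1,0}x_{m,l}$. Their ratios give $z_j'=z_r$. The $z'_j$ are distinct, so they are a permutation of the $z_r$. The weights agree because the $\phi(z_r)$ are independent. □

Next we remove the shifts. Let $\Lambda\subset\mathbb C^n$ be the $c$-dimensional space of channels that vanish at delay $0$. Let $W^\circ$ be the space of all forms of bidegree $(2,2)$ that vanish on $\Lambda\times\Lambda$. Let $\mathbf D_\varepsilon$ multiply the coefficients at delay $l$ by $\varepsilon^l$, in both $\mathbf x$ and $\mathbf y$.

**Lemma III.3.** *If $z$ is regular (nodal) for $W^\circ$, then $\mathbf D_\varepsilon z$ is regular (nodal) for $W$ for all small $\varepsilon\ne0$.*

*Proof.* The monomials $\mu$ with smallest delay $0$ form a basis of $W^\circ$. Let $f_\mu$ be the class sum of $\mu$, and let $|\mu|$ be the sum of its delays. A shift by $j$ adds $4j$ to this sum, so

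$$\varepsilon^{-|\mu|}f_\mu\circ\mathbf D_\varepsilon=\mu+O(\varepsilon^4).$$

Thus a basis of $W\circ\mathbf D_\varepsilon$ converges to a basis of $W^\circ$. The claim follows by openness. □

### B. Adding one variable

From now on, $d\ge2c$ is a running index and $a,b$ are given by (2). Let $W_d$ be the space of forms of bidegree $(2,2)$ on $\mathbb C^a\times\mathbb C^b$ that vanish on $\mathbb C^c\times\mathbb C^c$, embedded in the first coordinates. Its dimension is

$$N_d=T_aT_b-T_c^2 .$$

Put $t=x_a$ and $H=\{t=0\}$. After interchanging the two factors, the forms in $W_d$ that do not involve $t$ make up $W_{d-1}$. Hence

$$W_{2c}=tV_{2c},\qquad W_d\cong W_{d-1}\oplus tV_d\quad(d>2c),\qquad W_{2n-1}\cong W^\circ . \tag{4}$$

Take general points $z_1,\dots,z_k$, and general points $w_1,\dots,w_e$ of $H$. Require that $C\in V_d$ be singular at each $z_i$ and that $C|_H$ be singular at each $w_i$. We call $(k,e)$ *admissible* if these $kd+e(d-1)$ conditions are independent. It is *nodally admissible* if, in addition, some solution has a node at $z_1$. By openness, either property may be verified at special points. We write $s=k+e$.

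**Lemma III.4.** *Let $d\ge4$. The pair $(k,e)$ is admissible for $V_d$ if*

- *(A) $e\le a-1$ and $s\le\kappa_d$, or*
- *(B) $d$ is even and $s\le\kappa_{d-1}$.*

*For odd $d$ and $k\ge1$, it is nodally admissible if*

- *(C) $e\le b-1$ and $s\le\kappa_{d-1}+1$, or*
- *(D) $s\le\kappa_{d-2}+1$.*

*Proof.* (A) Take a regular configuration of $s$ points from Theorem I.1. The $\mathbf x$-parts of $e$ of them lie in a hyperplane. Move this hyperplane to $H$ by a linear change of $\mathbf x$, and omit the $t$-derivatives at these $e$ points.

(B) Write $\mathbf x=(\mathbf x',t)$ and $C=C_0(\mathbf x',\mathbf y)+tQ(\mathbf y)$, with $C_0\in V_{d-1}$. Put all $s$ points on $H$. The conditions say that $C_0$ is singular at $s$ points and that $Q$ vanishes at $k$ points. Since $k\le\kappa_{d-1}\le T_b$, they are independent by Theorem I.1 and Lemma I.2.

(C), (D) Here $a=b\ge3$. By (A) or (B), respectively, $(k-1,e)$ is admissible for $V_{d-1}$. Write $\mathbf y=(\mathbf y',\eta)$ and

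$$C=C_0(\mathbf x,\mathbf y')+\eta B(\mathbf x,\mathbf y')+\eta^2\ell(\mathbf x),$$

where $C_0\in V_{d-1}$, $B$ is bilinear and $\ell$ is linear. Let $z_1$ be the point $\mathbf x'=\mathbf y'=\mathbf 0$, and put the other $s-1$ points on $\eta=0$.

Singularity at $z_1$ says that $\ell=0$ and that $B$ does not involve $t$. These are $d$ independent conditions, and they make $B$ a square matrix $\mathbf B$ of size $b-1$. The Hessian at $z_1$ has the form

$$\begin{bmatrix}\mathbf 0&\mathbf B\\ \mathbf B^T&*\end{bmatrix}.$$

The other points impose the conditions of the pair $(k-1,e)$ on $C_0$, and require $B$ to vanish at $s-1$ general points. Both $\kappa_{d-1}\le b^2/4$ and $\kappa_{d-2}\le b(b-1)^2/(4b-6)$ are smaller than $(b-1)^2$. Lemma I.2 with $\chi=\det$ now gives independence and a solution with $\mathbf B$ invertible. □

The next lemma adapts the differential Horace method [8] to (4) and keeps track of a node. For nonnegative integers with $R=u+k+e$, define

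$$\rho'=N_{d-1}-u(d-1),\qquad\rho=N_d-Rd,\qquad g=\rho-\rho'+e .$$

From $N_d=N_{d-1}+v_d$ we obtain

$$sd=v_d-u+\rho'-\rho,\qquad kd+e(d-1)+u+g=v_d. \tag{5}$$

**Lemma III.5.** *Let $d>2c$ and let $W_{d-1}$ be $u$-regular. Assume that $k\ge b$, $e\le\rho'$, $g\ge0$, and that $(k,e)$ is admissible. Then $W_d$ is $R$-regular. If moreover $g\ge1$ and $(k,e)$ is nodally admissible, then $W_d$ is $R$-nodal.*

*Proof.* Use affine coordinates $(t,\xi)$ with $\xi\in\mathbb C^{d-2}$. For $\sigma\ne0$, write the members of $W_d$ as

$$F=\sigma^3G(\xi)+tC(t,\xi),\qquad G\in W_{d-1},\quad C\in V_d .$$

Impose singularity at $k$ points $z_i$, at $u$ points $(0,q_j)$ and at $e$ points $(\sigma^2,w_i)$, where all $z_i,q_j,w_i$ are general.

At $(0,q_j)$, the conditions say that $G$ is singular at $q_j$ and that $C(0,q_j)=0$. At $(\sigma^2,w_i)$, they are equivalent to the vanishing of

$$\begin{aligned}\sigma^{-3}(F-t\,\partial_tF)&=G-\sigma\,\partial_tC,\\ \sigma^{-2}\nabla_\xi F&=\nabla_\xi C+\sigma\nabla_\xi G,\\ \partial_tF&=C+\sigma^2\partial_tC .\end{aligned}$$

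In this form, all $Rd$ conditions on $(G,C)$ are polynomial in $\sigma$. Since $t\neq0$ at the $z_i$, they separate at $\sigma=0$ into two groups:

1. $G$ is singular at the $q_j$ and vanishes at the $w_i$.
2. $C$ is singular at the $z_i$, and $C|_H$ is singular at the $w_i$ and vanishes at the $q_j$.

The first group is independent by $u$-regularity, $e\le\rho'$ and Lemma I.2.

In the second group, admissibility and (5) show that the conditions at the $z_i$ and $w_i$ leave a space $U$ of dimension $u+g$. Restriction to $H$ is injective on $U$. Indeed, a member that vanishes on $H$ equals $tQ(\mathbf y)$, and the quadric $Q$ is singular at $k\ge b$ general vectors, so $Q=0$. By Lemma I.2, the $q_j$ impose independent conditions on $U$. The whole system is thus independent at $\sigma=0$, and hence for small $\sigma\ne0$.

Under the additional assumptions, apply Lemma I.2 with $\chi$ the Hessian determinant at $z_1$. This gives a solution $(0,C)$ at $\sigma=0$ for which $C$, and hence $tC$, has a node at $z_1$. Since the rank is constant, it extends continuously to solutions for small $\sigma$. The corresponding forms $F$ tend to $tC$, so they also have a node at $z_1$. □

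### C. The induction

**Proposition III.6.** *Let $M\ge2$ and $L\ge1$. Then $W^\circ$ is $R$-nodal whenever $R(2n-1)<N$. It is $R$-regular if $R(2n-1)=N$ and $(M,L)\notin\{(2,1),(2,2)\}$.*

*Proof.* Set $R_{2c}=\kappa_{2c}$, and $R_d=\lceil N_d/d\rceil-1$ for $2c<d\le2n-1$. We show that $W_d$ is $R_d$-regular, and that it is $R_d$-nodal for odd $d\ge2c+3$. Since $2n-1=2c+2M-1$, this proves the first claim.

The case $d=2c$ follows from (4) and Theorem I.1. For $d>2c$, apply Lemma III.5 with $u=R_{d-1}$, $R=R_d$ and

$$e=\begin{cases}\max(0,\rho'-\rho),&d\text{ even},\\ \max(0,\rho'-\rho+1),&d\text{ odd}.\end{cases}$$

Here $1\le\rho\le d$, so $e\le\rho'$. Also $g\ge0$, and $g\ge1$ for odd $d$. It remains to check that $k\ge b$ and that a suitable case of Lemma III.4 applies.

*1) Even $d$.* Here (B) follows from $k\ge b$. Indeed, $b\ge c+1$ gives $N_{d-1}\ge b^3>(d-1)T_{b-1}$, so $u\ge T_{b-1}$. Then (5) yields

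$$s(d-1)\le v_d-u-k\le v_d-T_b=v_{d-1}.$$

*2) The range $d\le24$.* Since $M\le c$, only $d\le4c-1$ is needed. Table I lists all these steps. The values $\kappa_4,\dots,\kappa_{23}$ are

$$2,\,3,\,4,\,5,\,5,\,8,\,9,\,11,\,12,\,15,\,16,\,19,\,20,\,23,\,25,\,28,\,30,\,34,\,36,\,40 .$$

Every step satisfies $k=R_d-R_{d-1}-e\ge\lceil d/2\rceil$. The step $d=2c+1$ satisfies (A). The four starred steps satisfy (D), and all other odd steps satisfy (C).

**Table I:** The values $R_d$ for $2c\le d\le\min(4c-1,24)$. A subscript gives $e$ when it is nonzero.

| $c$ | $d$ | $R_d$ |
|---|---|---|
| 2 | 4–7 | $2,\ 5,\ 8,\ 12$ |
| 3 | 6–11 | $4,\ 9,\ 14,\ 20,\ 27,\ 36_1$ |
| 4 | 8–15 | $5,\ 13_3,\ 21_3,\ 30,\ 40_3,\ 52_1,\ 64,\ 79_2$ |
| 5 | 10–19 | $9,\ 19,\ 30_4,\ 42,\ 55,\ 71_8^\star,\ 87_3,\ 105,\ 124,\ 147_{12}^\star$ |
| 6 | 12–23 | $12,\ 26,\ 40,\ 56,\ 73_4,\ 93_9^\star,\ 112,\ 135,\ 159_{10},\ 186_1,\ 213,\ 245_{14}^\star$ |
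| 7 | 14–24 | $16,\ 34,\ 52,\ 72,\ 93,\ 117,\ 142_{12},\ 170_5,\ 198,\ 230,\ 263_8$ |
| 8 | 16–24 | $20,\ 42,\ 65_6,\ 90,\ 116_5,\ 145,\ 175_{13},\ 208,\ 241$ |
| 9 | 18–24 | $25,\ 52,\ 80_7,\ 110,\ 141,\ 176_{11},\ 211_2$ |
| 10 | 20–24 | $30,\ 63,\ 96,\ 132,\ 169_6$ |
| 11 | 22–24 | $36,\ 75,\ 114$ |

*3) The bound $k\ge b$ for $d\ge25$.* Now $b\ge13$ and $e\le\rho'\le d-1$. If $e>0$, then $g\le1$. If $e=0$, then $g\le d$. In both cases (5) gives

$$kd\ge v_d-u-(d-1)^2-1. \tag{6}$$

As $u<T_{a-1}T_b/(d-1)$, we obtain $kd>(b-1)d$ provided that

$$\begin{aligned}\tfrac38b^2(b+1)&\ge6b^2-11b+6&&(d\text{ odd}),\\ \frac{b(b+1)^2(3b-2)}{4(2b-1)}&\ge6b^2-6b+2&&(d\text{ even}).\end{aligned}$$

Both hold for $b=13$ and $b=14$ by substitution. For $b\ge15$, both left sides are at least $\frac38b^2(b+1)\ge6b^2$.

*4) Odd $d=2b-1\ge25$.* If $b=c+1$, then $N_{d-1}/(d-1)=b^2/4$, so $e\le\rho'\le(b-1)/2\le u$. By (5), $sd\le v_d$, and (A) holds.

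If $b=c+2$, then

$$\frac{N_d}{d}=b^2-b+1,\qquad\frac{N_{d-1}}{d-1}=\frac{3b^2-4b+2}{4}. \tag{7}$$

The second number has fractional part $1/2$ for even $b$ and $1/4$ for odd $b$. Hence $\rho'\le b-1$, $e=0$ and $s=\lfloor b^2/4\rfloor=\kappa_{d-1}$. So (C) holds.

If $b\ge c+3$, then

$$u+1\ge\frac{T_bT_{b-1}-T_{b-3}^2}{2b-2}=\frac{5b^2-14b+16}{4}-\frac1{2b-2}\ge\frac{4b^2-b}{4},$$

where the last step uses $b\ge13$. We also have $v_d-v_{d-2}=b(3b-1)/2$ and $2v_{d-2}/(d-2)\ge b(2b-1)/4$. With (5) and $\rho'-\rho\le d-1$, this gives

$$(s-1)d\le v_d-(u+1)\le v_d-\frac{4b^2-b}{4}\le\frac{d\,v_{d-2}}{d-2}. \tag{8}$$

So (D) holds, and the induction is complete.

*5) The case $R(2n-1)=N$.* Redo the last step $d=2n-1$ with $\rho=0$, $e=\rho'$ and $g=0$.

If $M=2$ and $L\ge3$, then $b=n\ge8$ is even. By (7), $e=b-1$ and $s=b^2/4+1$. Thus (C) holds and $k=b^2/4-b+2\ge b$.

If $M\ge3$ and $n\ge13$, the estimates (6) and (8) apply unchanged.

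The remaining pairs $(M,L)$ are $(3,1),(3,2),(3,3),(4,1),(4,2),(5,1),(6,1)$. For these, $N$ modulo $2n-1$ equals $9,3,11,11,4,7,8$, respectively, so equality does not occur. □

### D. Generic uniqueness results

*Proof of Theorem III.1.* Part (a) follows from Proposition III.6 and Lemmas III.3 and III.2.

For (b), restrict $\Psi$ to the physical parameters. This is a polynomial map from $\mathbb R^{R(2n-1)}$ to $\mathbb R^N$, and its rank is constant on an open set of full measure. By the constant rank theorem, its fibers there have positive dimension. The chart fixes the scaling, so permutations account for only finitely many points of a fiber.

For (c), let $\boldsymbol\delta_l$ be the channel whose only nonzero coefficient is a $1$ at output $1$ and delay $l$. Invertible linear changes of $\mathbf x$ and $\mathbf y$ that preserve $\Lambda$ also preserve $W^\circ$. They act transitively on pairs $\mathbf x,\mathbf y\notin\Lambda$. By Proposition III.6, $W^\circ$ therefore has a regular configuration of $R$ points with $z_1=(\boldsymbol\delta_0,\boldsymbol\delta_0)$.

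The map $\mathbf D_\varepsilon$ fixes this point, so $W$ has such a configuration too, by Lemma III.3. Time reversal $l\mapsto L-l$ preserves $W$. Hence $W$ also has a regular configuration with $z_1=(\boldsymbol\delta_L,\boldsymbol\delta_L)$. Physical points are Zariski dense, so we can choose channels $\mathbf p_2,\dots,\mathbf p_R$ for which both

$$(\boldsymbol\delta_0,\mathbf p_2,\dots,\mathbf p_R)\quad\text{and}\quad(\boldsymbol\delta_L,\mathbf p_2,\dots,\mathbf p_R)$$

give regular configurations.

These two systems are not related by permutation and scaling. With all weights equal to $1$, they have the same tensor, because $\Phi(\boldsymbol\delta_0,\boldsymbol\delta_0)=\Phi(\boldsymbol\delta_L,\boldsymbol\delta_L)$. For the second system, normalize the first channel by $h_{11}(L)=1$. Since $R(2n-1)=N$, the real Jacobian is invertible at both systems.

By the inverse function theorem, every system near the first has the same tensor as some system near the second. On sufficiently small neighborhoods these remain inequivalent. □

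Table II compares the theorem with the generic bounds reported in [1, Table II]. For $M=2$ and $L\ge3$, the largest $R$ with generic uniqueness is $(2L+1)(2L+2)$, whereas the condition in [1] never allows more than $15$.

**Table II:** Largest $R$ guaranteed by [1] → largest $R$ guaranteed by Theorem III.1. All new values are optimal, except that the optimum at † may be $31$.

| | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|
| $M=2$ | 12 → 30† | 13 → 56 | 13 → 90 | 14 → 132 |
| $M=3$ | 27 → 93 | 29 → 176 | 30 → 286 | 31 → 424 |
| $M=4$ | 48 → 208 | 52 → 400 | 54 → 656 | 56 → 976 |
| $M=5$ | 75 → 392 | 81 → 761 | 85 → 1255 | 87 → 1874 |

## IV. Real-Valued Systems

Real channels form a null set among complex channels, and their cumulants have more symmetries. They therefore need their own statement.

**Theorem IV.1.** *Let $M\ge3$ and $L\ge1$. Decomposition (3) is unique for almost all $(\mathbf P,\boldsymbol\gamma)\in\mathbb R^{n\times R}\times\mathbb R^R$ if and only if*

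$$Rn<\binom{n+3}{4}-\binom{c+3}{4}.$$

*Proof.* Set $\mathbf y=\mathbf x$, so that $W$ is spanned by the class sums of quartic monomials. Singularity at a point of $\mathbb P^{d-1}$ is again given by $d$ conditions. Lemmas III.2 and III.3 hold with $d=n$. In the former, a term is parametrized by $\mathbf x\in\mathbb C^n$, and the last step uses the monomials $x_{1,0}^2x_{1,L}x_{m,l}$.

For $c<d\le n$, let $W_d$ now consist of the quartics in $d$ variables that vanish on $\mathbb C^c$, and let $V_d$ consist of all cubics. Then

$$N_d=\binom{d+3}4-\binom{c+3}4,\qquad v_d=\binom{d+2}3 .$$

With $t=x_d$, we have $W_{c+1}=tV_{c+1}$, $W_d=W_{d-1}\oplus tV_d$ and $W_n\cong W^\circ$. Lemma III.5 holds with $k\ge d$ in place of $k\ge b$, since its quadric $Q$ now has $d$ variables. By the Alexander–Hirschowitz theorem [8], $V_d$ is $\kappa_d$-regular, where now $\kappa_d=\lfloor v_d/d\rfloor$ for $d\ne5$ and $\kappa_5=6$.

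Let $e\le d-1$. As in (A), the pair $(k,e)$ is admissible if $s\le\kappa_d$. It is nodally admissible if $k\ge1$ and $s\le\kappa_{d-1}+1$ (compare [14]). To see this, write a cubic singular at $(\mathbf x',\eta)=(\mathbf 0,1)$ as $C_0(\mathbf x')+\eta Q(\mathbf x')$. Put the other $s-1$ points on $\eta=0$. They impose independent singularities on $C_0$ and $s-1<T_{d-1}$ zeros on $Q$. By Lemma I.2, $Q$ can be taken nondegenerate, which gives the node. Finally, move a hyperplane through $e$ of the other points to $H$.

*The case $c\ge6$.* Take $R_{c+1}=\kappa_{c+1}$. For $d\ge c+2\ge8$, take $R_d=\lceil N_d/d\rceil-1$ and $e=\max(0,\rho'-\rho+1)$. Then $g\ge1$, $e\le\rho'\le d-1$, and (6) holds. Moreover,

$$d-1\le\frac{d(d+1)}6-1\le u\le\frac{v_d}4-\frac{126}{d-1}.$$

The lower bound and (5) give $s\le\kappa_d$. The upper bound and (6) give $k\ge d$, because

$$\frac{d(d+1)(d+2)}8+\frac{126}{d-1}>(d-1)(2d-1)+1 .$$

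This holds for $8\le d\le12$ by substitution, and for $d\ge13$ the first term exceeds $2d^2$. So $W_d$ is $R_d$-regular. The same estimates with $\rho=0$ and $e=\rho'$ give regularity when $Rn=N_n$.

For the node in the last step $d=n$, note that

$$s-1\le\frac{N_d}{d}-\frac{N_{d-1}}{d-1}-\frac\rho d .$$

If $M=3$, the first two fractions are $(d^2+1)/2$ and $d(2d-1)/6$, and $\rho/d\ge1/2$. If $M\ge4$, then $N_{d-1}/(d-1)\ge((d-1)^2+1)/2$, so the right side is at most $(d^2+8)/6$. In both cases $s-1\le d(d+1)/6$, that is, $s\le\kappa_{d-1}+1$. Hence $W_n$ is $R_n$-nodal.

*The case $c\le5$.* Here $L=1$ and $M=c\in\{3,4,5\}$, and $n$ does not divide $N_n$. In the notation of Table I, take for $R_{c+1},\dots,R_{2c}$ the sequences

$$(5,\,11,\,18),\qquad(6,\,14,\,24,\,36_1),\qquad(9,\,19,\,32_3,\,47_2,\,64).$$

Each step satisfies $k\ge d$, $e\le\min(\rho',d-1)$, $g\ge0$ and $s\le\kappa_d$. Each last step also satisfies $g\ge1$ and $s\le\kappa_{d-1}+1$, and reaches $\lceil N_n/n\rceil-1$.

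Thus $W^\circ$ is $R$-nodal if $Rn<N_n$ and $R$-regular if $Rn=N_n$. The three arguments of Section III-D now apply with $n$ in place of $2n-1$. □

## V. Conclusions

For complex FIR systems with at least two outputs and two taps, exact fourth-order cumulants identify a generic channel whenever they outnumber the unknowns. The number of identifiable inputs is therefore of order $M^3L^2$. The bound is exact, except that the triples $(M,L,R)=(2,1,13)$ and $(2,2,31)$ remain undecided. For real systems with at least three outputs and two taps, the corresponding bound is exact without exception.

Single-output systems and real two-output systems were not treated. Whether the channel can be computed efficiently and stably near these bounds is not addressed here.
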